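# Nested Power $k$-Means: Smoothing Away Poor Local Minima on Every Dataset

Claude

*Autonomous unpublished manuscript*

**Abstract.** Power $k$-means replaces the minimum in the clustering objective by a power mean, in the hope that the smoother surface has no poor local minima. We show that this hope can be realized on every dataset if a second power mean is taken across the observations. With weights computed from nearest-neighbor distances, every local minimizer of the nested objective solves $k$-means within a factor that is polynomial in $k$ and logarithmic in the size and spread of the data. The same holds for Bregman divergences of bounded curvature ratio. No mixture model, separation or extra centers are assumed, and a damped weighted-mean iteration attains the guarantee from almost every initialization. For clustered data in $\mathbb R^p$, every local minimizer recovers the clusters once their separation is of order $\min\{k,p\}$, up to logarithms. We prove that no quasi-arithmetic mean followed by a convex or concave transformation does better, again up to logarithms. The concave class, which contains power $k$-means at every exponent, fuzzy $c$-means and deterministic annealing, needs separation exponential in $\min\{k,p\}$.

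## 1 Introduction and Background

Given $x_1,\dots,x_n\in\mathbb R^p$, Bregman hard clustering (Banerjee et al., 2005) seeks centers $\Theta=(\theta_1,\dots,\theta_k)$ minimizing
$$f(\Theta)=\sum_{i=1}^n\min_{j\le k}d_\phi(x_i,\theta_j).\tag{1}$$
We write $\mathrm{OPT}_k$ for the minimum. Even for squared Euclidean distance, local minima of (1) can exceed $\mathrm{OPT}_k$ by an arbitrary factor (Kanungo et al., 2004).

A long line of work responds by smoothing the inner minimum. It includes fuzzy $c$-means (Bezdek, 1981), deterministic annealing (Rose et al., 1990), power $k$-means (Xu and Lange, 2019) and its Bregman extension (Vellal et al., 2022). The evidence that smoothing avoids poor solutions is mainly experimental. Teboulle (2007) unified such methods through nonlinear means and asked which smoothing is best. Vellal et al. repeat that question and also ask how the smoothing should be annealed.

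Existing landscape results are either negative or tied to a generative model. Fuzzy $c$-means can stop at arbitrarily poor solutions (Blömer et al., 2015), and Gaussian mixture likelihoods have bad local maxima (Jin et al., 2016). Qian et al. (2020) describe the spurious minima of $k$-means on separated mixtures. Global guarantees are available for separated Gaussian mixtures fitted with extra components (Zhou et al., 2025), and for univariate Gaussian mixtures with free weights (arXiv:2612.34252). We know of no earlier smoothing of (1) whose local minima are all provably near-optimal on arbitrary data.

This paper gives one. We raise each observation's power mean to a large positive power, so that well-fitted observations release centers they do not need. For squared Euclidean distance, put $r=\min\{k,p\}$ and let $\mathcal L$ be the logarithm of the size and spread of the data, defined in Section 3. Our results are as follows.

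- With suitable observation weights, every local minimizer has cost $O(k(r+\log k)^2\mathcal L)\,\mathrm{OPT}_k$ on every dataset (Theorem 3.2).
- With equal weights, every local minimizer recovers clusters whose separation is of order $r$, up to logarithms (Theorem 3.4).
- This order is optimal in a class containing all the smoothings above, while those smoothings themselves need separation exponential in $r$ (Theorem 4.1).

Discrete center swaps achieve better approximation factors (Kanungo et al., 2004). Our results show that continuous descent on a smooth surface already gives a worst-case guarantee. We first fix notation.

**Bregman divergences.** A smooth, strictly convex $\phi$ defines $d_\phi(x,\theta)=\phi(x)-\phi(\theta)-\langle\nabla\phi(\theta),x-\theta\rangle$. Its gradient in $\theta$ is $\nabla^2\phi(\theta)(\theta-x)$, so a weighted sum of divergences is minimized at the weighted mean.

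**Power means.** For $s<0$, let $M_s(y)=(k^{-1}\sum_jy_j^s)^{1/s}$. We put $t=-s$ and drop the normalizing constant:
$$d_j(x)=d_\phi(x,\theta_j),\qquad M(x)=\Big(\sum_{j=1}^kd_j(x)^{-t}\Big)^{-1/t}.$$
Here $M(x)=0$ if some $d_j(x)=0$. We always have
$$M(x)\le\min_jd_j(x)\le k^{1/t}M(x).\tag{2}$$

## 2 Nested Power $k$-Means

Let $P$ be a probability distribution with positive masses $P_i$ on the observations, and let $\mathbb E$ denote its expectation. For an outer power $q\ge2$, define
$$F(\Theta)=\mathbb E\,M(x)^q=\sum_{i=1}^nP_i\Big(\sum_{j=1}^kd_\phi(x_i,\theta_j)^{-t}\Big)^{-q/t}.\tag{3}$$
Up to a constant, $F^{1/q}$ is a power mean over observations of power means over centers. Uniform $P$ and $q=1$ would give the objective of Vellal et al. The Euclidean case $q=t$ is the generalized $k$-harmonic means of Zhang (2001), to whom the idea of emphasizing poorly fitted observations is due.

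The gradient is
$$\nabla_{\theta_j}F=q\,\nabla^2\phi(\theta_j)\,\mathbb E[w_j(x)(\theta_j-x)],\qquad w_j=M^{q+t}d_j^{-t-1},$$
with $w_j=0$ where $M=0$. Setting $W_j=\mathbb Ew_j$ suggests the damped mean update
$$\theta_j\leftarrow(1-\gamma)\theta_j+\gamma\,W_j^{-1}\,\mathbb E[w_j(x)\,x],\qquad j=1,\dots,k.\tag{4}$$
An iteration has the same order of cost as one of Lloyd's algorithm.

**Exponential family data.** Fix a compact convex set $\mathscr C$ with nonempty interior that contains the data, and let $D=\max_{x,\theta\in\mathscr C}d_\phi(x,\theta)$. We use the curvature condition of Vellal et al., but only on $\mathscr C$.

**A 1.** *The function $\phi$ is real-analytic near $\mathscr C$, and $2I\preceq\nabla^2\phi\preceq2\tau I$ on $\mathscr C$.*

The lower constant is a normalization of $\phi$. On $\mathscr C$, the assumption gives
$$\|x-\theta\|^2\le d_\phi(x,\theta)\le\tau\|x-\theta\|^2.\tag{5}$$
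Gaussian data have $\tau=1$. On a box $[b_1,b_2]^p$ with $b_1>0$, the Poisson divergence has $\tau=b_2/b_1$ and the Gamma divergence has $\tau=(b_2/b_1)^2$.

The function $F$ is twice continuously differentiable (Lemma A.1). Call $\Theta\in\mathscr C^k$ **stable** if $\nabla F(\Theta)=0$ and $\nabla^2F(\Theta)\succeq0$. The centers of a local minimizer with $F>0$ are weighted means of the data, so every such minimizer is stable.

**Theorem 2.1.** *Assume A 1 and that the data contain more than $k$ distinct points. For every sufficiently small $\gamma>0$, iteration (4) converges to a stable point from Lebesgue-almost every initialization in $\mathscr C^k$.*

**Local scales.** A large outer power emphasizes outliers more than (1) does. We compensate through $P$. Let $\rho_{i,\ell}$ be the Euclidean distance from $x_i$ to its $\ell$th nearest observation, counting $x_i$ itself first. For a temperature $z>0$, set
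$$a_i=\min_{1\le\ell\le n}\max\{\rho_{i,\ell}^2,\;z/\ell\},\qquad P_i\propto a_i^{-q}.\tag{6}$$
Then $F$ is proportional to $\sum_i(M(x_i)/a_i)^q$. The $a_i$ are squared versions of the facility location radii of Mettu and Plaxton (2003). Algorithm 1 anneals $z$. There and below,
$$r=\min\{k,p\},\qquad\Lambda=1024\,\tau^2\,t(q+t).$$

> **Algorithm 1: Nested power $k$-means**
>
> 1. Set $z=nD$ and $t=\max\{4\tau r,\ln k\}$. Choose any $\Theta\in\mathscr C^k$.
> 2. Set $q=(t+1)\ln(n+nD/z)$ and compute $P$ from (6).
> 3. Perturb $\Theta$ using any distribution with a density on $\mathscr C^k$. Iterate (4) to its limit, with $\gamma$ as in Theorem 2.1.
> 4. If $f(\Theta)\le1440\,\tau\Lambda kz$, halve $z$ and return to step 2. Otherwise output the best limit found.

## 3 Theoretical Analysis

We now bound the cost of all stable points. The proofs are in the Appendix. The exponents must meet one condition.

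**A 2.** *The powers satisfy $t\ge\max\{4\tau r,\ln k\}$ and $q\ge2$.*

Write $\operatorname{cost}_q(\Theta)=(\mathbb E\min_jd_\phi(x,\theta_j)^q)^{1/q}$.

**Theorem 3.1.** *Assume A 1 and A 2, and put $\lambda=(t+1)/(q+t)$. For every dataset, every $P$, every stable $\Theta$ and every $C\in\mathscr C^k$,*
$$\operatorname{cost}_q(\Theta)\le6\,\big(\Lambda\operatorname{cost}_q(C)\big)^{1-\lambda}D^\lambda.$$

In particular, once $q\ge(t+1)\ln(D/\operatorname{cost}_q(C))$, every stable point is within a factor $6e\Lambda$ of $C$.

The proof constructs a direction of negative curvature whenever the bound fails. A steep inner power gives each center one destabilizing direction. This is the mechanism of Earnshaw's theorem in electrostatics, which Panigrahy et al. (2018) used for neural networks. Competition between centers contributes an opposing positive term, whose rank can be much larger than $k$. The outer power makes all observations negligible except those much closer to $C$ than to $\Theta$, and these behave like $k$ point masses. Stationarity removes one further degree of freedom. The positive term thus has approximate rank $k-1$, and cannot block all $k$ directions.

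The local scales turn this into a guarantee for the original objective.

**Theorem 3.2.** *Assume A 1 and A 2. Let $P$ be given by (6), with $q\ge(t+1)\ln(n+nD/z)$. Suppose that $\mathrm{OPT}_{k'}\le(k-k'+1)z$ for some $1\le k'\le k$. Then every stable $\Theta$ satisfies*
$$f(\Theta)\le1440\,\tau\Lambda kz.$$

**Corollary 3.3.** *Assume A 1 and $\mathrm{OPT}_k>0$, and let $\mathcal L=\ln(n+nD/\mathrm{OPT}_k)$. From any initialization, Algorithm 1 almost surely visits finitely many temperatures and returns centers with*
$$f(\Theta)=O(\tau^3kt^2\mathcal L)\,\mathrm{OPT}_k.$$

**Remark.** For squared Euclidean distance, a Gaussian projection to $O(\log k)$ dimensions preserves the cost of every $k$-partition within a factor $2$, with probability at least $0.9$ (Makarychev et al., 2019). On the projected data we may take $t=O(\log k)$. The resulting partition then has cost $O(k\log^2k\cdot\mathcal L)\,\mathrm{OPT}_k$, with $\mathcal L$ evaluated after projection. Taking $k'=\lceil k/2\rceil$ and $z=\mathrm{OPT}_{k'}/(k-k'+1)$ in Theorem 3.2 removes the leading factor $k$. Every stable point is then within a polylogarithmic factor of the best solution with half as many centers.

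**Exact recovery.** Suppose the data form $k\ge2$ clusters, each holding at least a fraction $\nu$ of the observations. Let cluster $l$ lie within distance $\sigma$ of $\mu_l\in\mathscr C$, and let $\Delta=\min_{l\ne l'}\|\mu_l-\mu_{l'}\|>0$. We call $\Delta/\sigma$ the *separation*. We say that $\Theta$ *recovers the clusters* if, after relabeling, $\theta_l$ is the unique nearest center in divergence to every point of cluster $l$.

**Theorem 3.4.** *Assume A 1 and A 2, and let $P$ be uniform. If*
$$q\ge\max\Big\{\ln\frac1\nu,\;1+(t+1)\ln\frac{1100\,\tau D}{\Delta^2}\Big\}\qquad\text{and}\qquad\Delta\ge55\,\tau\sqrt\Lambda\,\sigma,$$
*then every stable point recovers the clusters. If also $\Delta>8\tau\sigma/\sqrt\nu$, one Lloyd step from any stable point gives the global minimizer of (1).*

No assumption is made on the distribution within a cluster.

## 4 Comparison with Other Smoothings

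We now take $d_\phi(x,\theta)=\|x-\theta\|^2$ and equal observation weights. A **smoothing** is a function
$$\Psi(d)=\psi(M_h(d)),\qquad M_h(d)=h^{-1}\Big(\frac1k\sum_jh(d_j)\Big),$$
extended by continuity to $d_j=0$. We require $h,\psi\in C^2(0,\infty)$, with $h'<0\le h''$, $\psi'>0$ and $\psi$ continuous at $0$. We also require $G=\psi\circ h^{-1}$ to be convex, which is automatic when $\psi$ is convex. The associated objective is $\sum_i\Psi(d_1(x_i),\dots,d_k(x_i))$.

| Method | $h(u)$ | $\psi(u)$ |
|---|---|---|
| Power $k$-means, fuzzy $c$-means | $u^{-t}$ | $u$ |
| Deterministic annealing | $e^{-u/T}$ | $u$ |
| Equal-weight Student mixture | $(1+u/T)^{-t}$ | $\ln(1+u/T)$ |
| Nested power $k$-means | $u^{-t}$ | $u^q$ |

A **$\kappa$-instance** consists of $k$ clusters of equal size with $1\le\|\mu_l-\mu_{l'}\|\le\kappa$ for $l\neq l'$. A local minimizer is **spurious** if it does not recover the clusters. The smoothing below may be tuned to $k$, $p$ and $\kappa$.

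**Theorem 4.1.** *Let $m=\lfloor\min\{p,k-1\}/2\rfloor\ge4$ and $\kappa\ge16k^5$, and fix any smoothing.*

*(a) If $\psi$ is concave, some $\kappa$-instance of separation at least $\kappa^{(m-3)/2}$ has a spurious local minimizer.*

*(b) If $\psi$ is convex and $m\ge1+10\ln k$, some $\kappa$-instance of separation at least $(m-1)/(5\ln k)$ has a spurious local minimizer.*

By Theorem 3.4, a single nested power mean has no spurious local minimizer on any $\kappa$-instance whose separation exceeds a constant multiple of $(r+\ln k)\sqrt{\ln\kappa}$. For $\kappa$ polynomial in $k$, nested power means are therefore optimal up to powers of $\ln k$ among the smoothings in Theorem 4.1. Part (a) shows that no choice of mean achieves this without an outer transformation.

The proof rests on a conflict. A gently decaying $h$ lets all centers collapse to the grand mean, as is known for fuzzy $c$-means (Yu et al., 2004). A steeply decaying $h$ nearly decouples distant centers, so that traps of the kind familiar from hard clustering survive.

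## 5 Discussion

In terms of worst-case separation, these results answer Teboulle's question for quasi-arithmetic means with a convex or concave outer transformation. A power mean with exponent of order $-\min\{k,p\}$ is essentially the best inner smoothing, and an outer power lowers the required separation from exponential to nearly linear. The same construction controls every local minimum when the data have no cluster structure at all.

Several limitations remain. Theorem 2.1 bounds neither the step size nor the number of iterations. Assumption A 1 excludes observations on the boundary of the mean space, such as zero counts. Theorem 4.1 concerns each surface along an annealing path, and does not say how often a given trajectory meets a trap. Finally, we do not know whether the factor $k$ in Corollary 3.3 can be removed without extra centers.

## Appendix A: Proof of the Optimization Result from Section 2

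Choose a bounded open convex polytope $O\supset\mathscr C$ such that $\phi$ is analytic and $\nabla^2\phi\succeq I$ near its closure.

**Lemma A.1.** *For each observation $x$, the function $M(x)^q$ is $C^2$ and each $w_j(x)$ is $C^1$ in $\Theta$ near $\overline O^{\,k}$. These derivatives vanish where $M(x)=0$.*

*Proof.* Let $\xi=\min_j\|\theta_j-x\|$, which is the distance from $\Theta$ to the set $\{M(x)=0\}$. Off this set both functions are smooth. For $i=1,2$, the derivatives of order $i$ of $\ln d_j$, and hence of $\ln M$, are $O(\xi^{-i})$. Also $M=O(\xi^2)$ and $w_j\le M^{q-1}$. So the derivatives of $M^q$ of order $i\le2$ are $O(\xi^{2q-i})$, and those of $w_j$ of order $i\le1$ are $O(\xi^{2q-2-i})$. The claim follows because $q\ge2$. ∎

**Proof of Theorem 2.1.** We use two published results.

1. Let $F$ be $C^1$ and definable in an o-minimal structure. Suppose a sequence in a compact subset of its domain satisfies $F(\Theta_{i+1})\le F(\Theta_i)-c\|\Theta_{i+1}-\Theta_i\|^2$ and $\|\nabla F(\Theta_{i+1})\|\le c'\|\Theta_{i+1}-\Theta_i\|$ with $c,c'>0$. Then it converges to a critical point (Kurdyka, 1998; Attouch et al., 2013).
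2. Let $T$ be a $C^1$ map of an open set into itself with everywhere invertible derivative. The set of points whose orbits converge to a fixed point having an eigenvalue of modulus greater than $1$ is Lebesgue-null (Lee et al., 2019).

There are more than $k$ distinct observations, so each $W_j$ is positive on $\overline O^{\,k}$. Update (4) is the map
$$T(\Theta)=\Theta-\gamma H(\Theta)^{-1}\nabla F(\Theta),$$
where $H$ is block diagonal with blocks $qW_j\nabla^2\phi(\theta_j)$. By Lemma A.1 and compactness, $H^{-1}\nabla F$ is $C^1$ with bounded derivative, $c_1I\preceq H\preceq c_2I$, and $\|\nabla^2F\|\le c_3$, for positive constants $c_1,c_2,c_3$. For $\gamma<1$, convexity shows that $T$ maps each of $\mathscr C^k$ and $O^k$ into itself. Moreover,
$$F(T\Theta)\le F(\Theta)-\Big(\frac{c_1}\gamma-\frac{c_3}2\Big)\|T\Theta-\Theta\|^2,\qquad\|\nabla F(T\Theta)\|\le\Big(\frac{c_2}\gamma+c_3\Big)\|T\Theta-\Theta\|.$$
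The restriction of $F$ to $O^k$ is definable in $\mathbb R_{\mathrm{an},\exp}$. For small $\gamma$, the first result shows that every orbit in $\mathscr C^k$ converges to a critical point.

For small $\gamma$, the derivative of $T$ is also invertible throughout $O^k$. At a critical point it equals $I-\gamma H^{-1}\nabla^2F$, which is similar to $I-\gamma H^{-1/2}\nabla^2F\,H^{-1/2}$. If the point is not stable, this matrix has an eigenvalue greater than $1$. The second result completes the proof. ∎

## Appendix B: Proofs of the Results from Section 3

Fix $\Theta\in\mathscr C^k$ and vectors $v_1,\dots,v_k$. Move the centers along the curves defined by
$$\nabla\phi(\theta_j(\epsilon))=\nabla\phi(\theta_j)+2\epsilon v_j.$$
Dots denote derivatives at $\epsilon=0$. At a stable point, $\dot F=0$ and $\ddot F\ge0$. By Lemma A.1, observations with $M=0$ contribute to neither derivative, and we omit them from the integrals below. Where $M>0$, define
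$$\pi_j=\frac{d_j^{-t}}{\sum_ld_l^{-t}},\qquad\delta_j=\frac{2\langle\theta_j-x,v_j\rangle}{d_j},\qquad L=\sum_j\pi_j\delta_j.$$
Let $dQ=M^q\,dP$, and note that $w_j=M^q\pi_j/d_j$. Put
$$V=\sum_jW_j\|v_j\|^2=\int\sum_j\frac{\pi_j\|v_j\|^2}{d_j}\,dQ,\qquad N=\int\sum_j\pi_j\delta_j^2\,dQ.$$

**Lemma B.1.** *We have $\dot F=q\int L\,dQ$ and*
$$\ddot F/q\le2V-(1+t)N+(q+t)\int L^2\,dQ.$$

*Proof.* Along the curves, $\dot d_j=2\langle\theta_j-x,v_j\rangle$ and $\ddot d_j=4v_j^\top\nabla^2\phi(\theta_j)^{-1}v_j\le2\|v_j\|^2$. For $S=\sum_jd_j^{-t}$,
$$\dot S/S=-tL,\qquad\ddot S/S=t\sum_j\pi_j\big((1+t)\delta_j^2-\ddot d_j/d_j\big).$$
Hence $M^q=S^{-q/t}$ has first derivative $qM^qL$ and second derivative
$$qM^q\Big[(q+t)L^2+\sum_j\pi_j\big(\ddot d_j/d_j-(1+t)\delta_j^2\big)\Big].$$
Take expectations. ∎

Let $\eta=1/(32\sqrt{t(q+t)})$. Then $\Lambda=\tau^2/\eta^2$ and $t\eta\le1/32$. Also $t\ge4$ by A 2.

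**Lemma B.2.** *Let $x,c\in\mathscr C$ satisfy $M(x)>0$ and $\Lambda\|x-c\|^2\le M(x)$. Then $M(c)>0$ and, with the right side evaluated at $x$,*
$$(L(x)-L(c))^2\le\eta^2\sum_j\pi_j\big(128\,t^2\delta_j^2+13\|v_j\|^2/d_j\big).$$

*Proof.* By (2), $\|x-c\|\le(\eta/\tau)\sqrt{d_j(x)}$ for every $j$. The function $\sqrt{d_j}$ is $\tau$-Lipschitz on $\mathscr C$, because its gradient at $y\ne\theta_j$ has norm
$$\frac{\|\nabla\phi(y)-\nabla\phi(\theta_j)\|}{2\sqrt{d_j(y)}}\le\tau.$$
Thus $d_j(c)/d_j(x)\in[(1-\eta)^2,(1+\eta)^2]\subset[e^{-3\eta},e^{3\eta}]$, and $M(c)>0$.

Let $\varrho_j$ be the value of $\pi_j/d_j$ at $c$ divided by its value at $x$. Then $|\ln\varrho_j|\le3(2t+1)\eta\le7t\eta$, so $|\varrho_j-1|\le8t\eta\le1/4$. Now
$$L(c)-L(x)=\sum_j\pi_j\Big((\varrho_j-1)\delta_j+\frac{2\varrho_j\langle x-c,v_j\rangle}{d_j}\Big).$$
The term in parentheses has absolute value at most $8t\eta|\delta_j|+\frac52\eta\|v_j\|/\sqrt{d_j}$. Apply Jensen's inequality and $(a+b)^2\le2a^2+2b^2$. ∎

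**Proof of Theorem 3.1.** Write $C=(c_1,\dots,c_k)$, $\omega=\operatorname{cost}_q(C)$ and $y=F(\Theta)^{1/q}$. We claim that
$$y^{q+t}\le4(q+t)(\Lambda\omega)^{q-1}D^{t+1}.\tag{7}$$
This suffices, since $(4(q+t))^{1/(q+t)}\le2$, and $\operatorname{cost}_q(\Theta)\le ey$ by (2) and A 2. Suppose that (7) fails. In particular $y>0$.

Assign each observation $x$ to a center $c(x)$ of $C$ that is nearest in divergence. Among observations with $M>0$, let $\mathcal G$ consist of those with $\Lambda\|x-c(x)\|^2\le M(x)$, and let $\mathcal B$ consist of the rest. Let $\mathcal G_l$ be the part of $\mathcal G$ assigned to $c_l$.

*Step 1: $\mathcal B$ is negligible for every center.* On $\mathcal B$ we have $M\le\Lambda d_\phi(x,c(x))$ by (5). Since $w_j\le M^{q-1}$ and $d_j\le D$, the power mean inequality gives
$$\mathbb E[w_j\mathbf 1_{\mathcal B}]\le(\Lambda\omega)^{q-1},\qquad W_j\ge\frac{\mathbb EM^{q+t}}{D^{t+1}}\ge\frac{y^{q+t}}{D^{t+1}}>0.$$
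The failure of (7) therefore implies
$$\mathbb E[w_j\mathbf 1_{\mathcal B}]\le\frac{W_j}{4(q+t)}\qquad\text{for all }j.\tag{8}$$
Because $y\le D$, it also implies $(\Lambda\omega/y)^{q-1}<1/2$. Hence $Q(\mathcal B)\le(\Lambda\omega)^q\le y^q/2$. The total mass of $Q$ is $y^q$, so
$$Q(\mathcal B)\le Q(\mathcal G).\tag{9}$$

*Step 2: one direction for each center.* Let $n_j(x)=(\theta_j-x)/\|\theta_j-x\|$. The span $E_j$ of $\theta_j-c_1,\dots,\theta_j-c_k$ has dimension at most $r$. For $x\in\mathcal G$, (2) and (5) give $\|x-c(x)\|\le\eta\|x-\theta_j\|$, so $n_j(x)$ is within distance $\eta$ of $E_j$. By (8), the trace of $\mathbb E[w_jn_jn_j^\top]$ on $E_j$ is at least
$$(1-\eta^2)\,\mathbb E[w_j\mathbf 1_{\mathcal G}]\ge W_j/2.$$
Some unit vector $u_j$ therefore has $\mathbb E[w_j\langle n_j,u_j\rangle^2]\ge W_j/(2r)$. Take $v_j=\alpha_ju_j$. For every $\alpha\in\mathbb R^k$, (5) and A 2 give
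$$N\ge\frac4\tau\sum_j\alpha_j^2\,\mathbb E[w_j\langle n_j,u_j\rangle^2]\ge\frac{2V}{\tau r}\ge\frac{8V}t.\tag{10}$$

*Step 3: combining the directions.* The $Q$-mean of $L$ on each nonempty $\mathcal G_l$ is linear in $\alpha$. Requiring these means to be equal imposes at most $k-1$ homogeneous linear equations. Choose a solution $\alpha\ne0$, and let $\bar L$ be the common mean. Then $V>0$, and so $N>0$.

Stationarity gives $\bar L\,Q(\mathcal G)=-\int_{\mathcal B}L\,dQ$. By Cauchy–Schwarz and (9), $\bar L^2Q(\mathcal G)\le\int_{\mathcal B}L^2\,dQ$. The mean minimizes squared deviation on each $\mathcal G_l$, so
$$\int L^2\,dQ\le2\int_{\mathcal B}L^2\,dQ+\int_{\mathcal G}\big(L(x)-L(c(x))\big)^2\,dQ.$$
We have $L^2\le\sum_j\pi_j\delta_j^2\le4\sum_j\pi_j\alpha_j^2/d_j$. By (8), the first term on the right is thus at most $2V/(q+t)$. By Lemma B.2, the second is at most $\eta^2(128t^2N+13V)$. It follows that
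$$(q+t)\int L^2\,dQ\le3V+tN/8.$$
Lemma B.1 and (10) now give
$$\ddot F/q\le5V+tN/8-tN\le-tN/4<0,$$
contradicting stability. ∎

The next lemma adapts the arguments of Mettu and Plaxton (2003) and Bădoiu et al. (2005).

**Lemma B.3.** *Suppose $\mathrm{OPT}_{k'}\le(k-k'+1)z$. Then $\sum_ia_i\le8kz$. Moreover, some $C\in\mathscr C^k$ has a center within distance $2\sqrt{a_i}$ of $x_i$ for every $i$.*

*Proof.* Let $C'\subset\mathscr C$ be an optimal set of $k'$ centers. Consider one of its clusters, with center $c$, size $n'$ and sum of squared distances $E$. At least $\lceil n'/2\rceil$ of its points lie within $\sqrt{2E/n'}$ of $c$. Taking $\ell=\lceil n'/2\rceil$ in (6) shows that each member satisfies
$$a_i\le2\|x_i-c\|^2+4E/n'+2z/n'.$$
Summing and using (5) gives $\sum_ia_i\le6\,\mathrm{OPT}_{k'}+2k'z\le8kz$.

For the second claim, start from $C'$ and scan the observations in nondecreasing order of $a_i$. Add $x_i$ as a center whenever all current centers are farther than $2\sqrt{a_i}$ from it. The closed balls $B(x_i,\sqrt{a_i})$ around the added points are disjoint. By (6), each contains at least $z/a_i$ observations, all farther than $\sqrt{a_i}$ from $C'$. Each ball therefore contributes more than $z$ to $\mathrm{OPT}_{k'}$, so at most $k-k'$ points are added. Repeat centers if necessary to obtain exactly $k$. ∎

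**Proof of Theorem 3.2.** Let $b=(n^{-1}\sum_ia_i^{-q})^{-1/q}$, so that $P_i=(b/a_i)^q/n$. Every $a_i$ is at least $z/n$, and hence so is $b$. The condition on $q$ gives $(D/b)^\lambda\le e$ and $n^{1/q}\le e$.

The centers $C$ of Lemma B.3 have $\operatorname{cost}_q(C)\le4\tau b$. By Theorem 3.1,
$$\operatorname{cost}_q(\Theta)\le24\,\tau\Lambda b\,(D/b)^\lambda\le24e\,\tau\Lambda b.$$
For each $i$ it follows that
$$\min_jd_\phi(x_i,\theta_j)\le P_i^{-1/q}\operatorname{cost}_q(\Theta)\le24e^2\tau\Lambda a_i\le180\,\tau\Lambda a_i.$$
Sum over $i$ and use Lemma B.3. ∎

**Proof of Corollary 3.3.** By Theorem 2.1, almost surely every limit in step 3 is stable. By Theorem 3.2 with $k'=k$, the test in step 4 passes whenever $z\ge\mathrm{OPT}_k$. Since $nD\ge\mathrm{OPT}_k$, the algorithm visits a temperature in $[\mathrm{OPT}_k,2\,\mathrm{OPT}_k)$. There $q\le(t+1)\mathcal L$, and Theorem 3.2 gives the stated bound. The threshold in step 4 tends to zero with $z$, whereas $f\ge\mathrm{OPT}_k>0$. The test therefore eventually fails. ∎

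**Proof of Theorem 3.4.** Note that $\sigma\le\Delta/(8\sqrt\tau)$. Suppose some $\mu_l$ has no center within distance $\Delta/(4\sqrt\tau)$. Then every point of cluster $l$ has divergence at least $\Delta^2/(64\tau)$ from all centers. Since $\nu^{1/q}\ge1/e$,
$$\operatorname{cost}_q(\Theta)/6\ge b:=\Delta^2/(1100\,\tau).$$
Apply Theorem 3.1 with $C=(\mu_1,\dots,\mu_k)$, whose cost is at most $\tau\sigma^2$. Rearranging gives
$$b\le\Lambda\tau\sigma^2(D/b)^{(t+1)/(q-1)}\le e\Lambda\tau\sigma^2.$$
This contradicts $\Delta\ge55\tau\sqrt\Lambda\,\sigma$, because $1100e<55^2$.

Thus each of the $k$ disjoint balls $B(\mu_l,\Delta/(4\sqrt\tau))$ contains exactly one center, which we label $\theta_l$. For $x$ in cluster $l$, (5) gives $\sqrt{d_l(x)}\le3\Delta/8$ and $\sqrt{d_j(x)}\ge5\Delta/8$ for $j\ne l$. The clusters are recovered.

Under the additional hypothesis, a global minimizer of (1) has $f/n\le\tau\sigma^2<\nu\Delta^2/(64\tau)$. It must then have a center in each of these balls, so it also recovers the clusters. Its centers are therefore the cluster means, which are what the Lloyd step computes. ∎

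## Appendix C: Proofs of the Lower Bounds from Section 4

Write $g=-h'$, which is positive and nonincreasing. Put $u_0=k^3$ and $u_1=\kappa^2/4$. Note that $k\ge9$.

**Lemma C.1.** *If $uh''(u)<mg(u)$ for some $u\in[u_0,u_1]$, then some $\kappa$-instance with $\sigma=0$ has a spurious local minimizer.*

*Proof.* Take singleton clusters at
$$\mu_l=\sqrt{u/m}\,\big(\cos(2\pi il/k),\ \sin(2\pi il/k)\big)_{i=1}^m\in\mathbb R^{2m}\subset\mathbb R^p,\qquad l=1,\dots,k.$$
Their mutual distances lie between $2\sqrt{u/m}\sin(\pi/k)\ge1$ and $2\sqrt u\le\kappa$. They have squared norm $u$. Since $2m<k$, they have mean zero and covariance $\frac u{2m}I$ on $\mathbb R^{2m}$.

The configuration with all centers at the origin is therefore stationary. Because $G''\ge0$, the second derivative of the averaged objective in the direction $(v_j)$ is at least
$$\frac{2|G'(h(u))|}k\Big(g(u)-\frac{uh''(u)}m\Big)\sum_j\|v_j\|^2.$$
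This is positive for $v\ne0$. So the collapsed configuration is a strict local minimizer, and it is spurious. ∎

We may now assume $uh''(u)\ge mg(u)$ throughout $[u_0,u_1]$, so that $u^mg(u)$ is nonincreasing there. Adding a constant to $h$ does not change $M_h$, so we normalize $h(u_1)=0$. Then $h(u)=\int_u^{u_1}g$, which yields
$$h(cu)\le c^{1-m}h(u),\qquad h(u)\le ug(u)\qquad(u_0\le u\le cu\le u_1).\tag{11}$$
Let $\beta=k^{1/(m-1)}$.

**Lemma C.2.** *Let $u\ge u_0$ and $\beta u\le U\le u_1$. Suppose every entry of $d$ is either at most $u$ or in $[U,u_1]$, and at least one is of the first kind. Obtain $\tilde d$ by replacing the entries of the second kind by $u_1$. Then $M_h(\tilde d)\le\beta u$ and*
$$0\le\Psi(\tilde d)-\Psi(d)\le\psi'(\beta u)\,k\beta u\,(u/U)^{m-1}.$$

*Proof.* By continuity we may assume all entries are positive. Let $S=k^{-1}\sum_jh(d_j)$, and define $\tilde S$ from $\tilde d$ in the same way. By (11), $\tilde S\ge h(u)/k\ge h(\beta u)$, which proves the first claim. Also
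$$0\le S-\tilde S\le h(U)\le(\beta u/U)^{m-1}h(\beta u)\le k(u/U)^{m-1}\beta u\,g(\beta u).$$
Since $G$ is convex and decreasing, on $[\tilde S,S]$ we have $|G'|\le|G'(h(\beta u))|=\psi'(\beta u)/g(\beta u)$. Multiply the two bounds. ∎

In each part below we construct a compact region of configurations, none of which recovers the clusters. We then show that the minimum over the region is not attained on its boundary, so that it is a spurious local minimum.

**Proof of Theorem 4.1(a).** Let $\sigma=\kappa^{-(m-3)/2}\le1/2$ and $R=\kappa/(2k)$. Place $k-1$ sites on a line, with spacing $R$.

- At the first site, put one cluster of two observations, at offsets $\pm\sigma$.
- At the second, put two clusters at offsets $\pm1/2$, each a doubled observation.
- At every other site, put one cluster consisting of a doubled observation.

This is a $\kappa$-instance with $2k$ observations and separation $1/\sigma$. Confine two centers to the closed ball of radius $2$ about the first site, and one center to the corresponding ball about each other site. Every such configuration merges the two clusters at the second site.

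An observation is within distance $5/2$ of the centers at its own site. Its distances to the other centers lie in $[R/2,\kappa/2]$. Apply Lemma C.2 with $u=k^3$ and $U=R^2/4$, and rescale $\psi$ so that $\psi'(\beta u)=1$. Here $\beta\le k$ and $u/U\le1/\kappa$. Replacing every $d$ by $\tilde d$ thus raises the objective by between $0$ and $2k^6\kappa^{1-m}$. The modified objective is a sum of terms, each depending on the centers at one site only.

If $\tilde d_j$ is a smallest entry, concavity of $\psi$ and $\tilde d_j\le M_h(\tilde d)\le\beta u$ give
$$\partial_j\Psi(\tilde d)=\frac{\psi'(M_h(\tilde d))\,g(\tilde d_j)}{k\,g(M_h(\tilde d))}\ge\frac1k.\tag{12}$$
Consider a site with one center. On the boundary of its ball, that center is at distance at least $3/2$ from the site's observations. At the site itself, it is at distance at most $1/2$ from them. By (12), the site's term on the boundary exceeds its minimum by at least $2/k$.

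At the first site, write $\chi(d_1,d_2)$ for the modified loss of one observation. Placing the two centers on the two observations costs $2\chi(0,4\sigma^2)$. If either center is on the boundary, its squared distance to both observations is at least $1$. The other center is at distance at least $\sigma$ from one of them. By monotonicity and (12), the cost is then at least
$$\chi(0,1)+\chi(\sigma^2,1)\ge2\chi(0,4\sigma^2)+\sigma^2/k.$$

On the boundary of the whole region, the modified objective therefore exceeds its minimum by at least $\sigma^2/k=\kappa^{3-m}/k$. This is greater than $2k^6\kappa^{1-m}$, so the original objective attains its minimum over the region in the interior. ∎

**Proof of Theorem 4.1(b).** Put $\varepsilon=10\ln k/(m-1)$. Then $8/k<\varepsilon\le1$ and $\beta\le2$. We first find a scale at which a center is held between two observations.

Let $A=9k^{3/2}$, and define $\chi(y)=M_h(y^2,u_1,\dots,u_1)$ for $y\in[A/9,3A]$. By Lemma C.2, $y^2\le\chi(y)\le2y^2$. Let $\rho$ minimize $\chi(y)-y^2/2-Ay$ on this interval. This function is at most $-A^2/6$ at $y=A/3$, and is everywhere at least $y^2/2-Ay$. Hence $\rho\in[A/6,2A]$.

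For a unit vector $w$ and $\|v\|\le\rho/3$, the numbers $y_\pm=\|v\pm\rho w\|$ lie in $[A/9,3A]$. They satisfy $y_+^2+y_-^2=2\rho^2+2\|v\|^2$ and $y_++y_-\ge2\rho$. The choice of $\rho$ therefore gives
$$\chi(y_+)+\chi(y_-)\ge2\chi(\rho)+\|v\|^2.\tag{13}$$

Let $\sigma=\varepsilon\rho$, and take the $\mu_l$ to be the vertices of a regular $k$-gon of side $2(\rho+\sigma)$. Each cluster has two observations at distance $\sigma$ from its vertex, one on each incident edge. The polygon has diameter at most $36k^{5/2}$, so this is a $\kappa$-instance. Its separation is at least $2/\varepsilon=(m-1)/(5\ln k)$.

Confine one center to the closed ball of radius $\sigma/3$ about the midpoint of each edge. The open disc having an edge as diameter meets no other edge. An observation is therefore within $\rho+\sigma/3$ of the center on its own edge, and at distance between $\rho+2\sigma/3$ and $\kappa/2$ from every other center. In particular, every cluster is split.

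Take $u=(\rho+\sigma/3)^2$ and $U=(\rho+2\sigma/3)^2$. Then
$$(u/U)^{m-1}\le e^{-2\varepsilon(m-1)/5}=k^{-4},$$
which also shows that $\beta u\le U$. Apply Lemma C.2 with the identity in place of $\psi$. Replacing every $d$ by $\tilde d$ raises $\sum_iM_h(d(x_i))$ by at most
$$2k\cdot k\cdot2\cdot\tfrac{16}9\rho^2k^{-4}=\frac{64\rho^2}{9k^2}<\frac{\sigma^2}9.$$
On the boundary of the region, (13) shows that the modified sum is at least $2k\chi(\rho)+\sigma^2/9$. Hence $\sum_iM_h(d(x_i))>2k\chi(\rho)$ there. Since $\psi$ is convex and strictly increasing, Jensen's inequality shows that the objective exceeds $2k\,\psi(\chi(\rho))$ on the boundary.

When the centers are at the midpoints, every observation has $M_h\le\chi(\rho)$, so the objective is at most $2k\,\psi(\chi(\rho))$. Its minimum over the region is therefore attained in the interior. ∎
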